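# On Fair Epsilon Nets under Updates: A Tight Trade-off between Size and Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair ε-net is a small summary that hits every heavy range of a dataset and gives each demographic group its proportional share. On static data, fairness does not increase the worst-case size: λ = (d/ε) ln(1/ε) points suffice, up to a constant factor, in VC dimension d. We ask whether this remains true when the data change and only a few members of the net may be swapped per update.

We give a tight answer. An adaptive adversary replaces one of n records per update, and the algorithm may make K ≥ 15 swaps per update, amortized and in expectation. Assume that d ≥ 4, that ε is small in terms of d, that εn ≥ ln⁴(1/ε), and that each of at most k groups always holds a 1/λ fraction of the data or more. Then the smallest maintainable size, in the worst case over range spaces, is

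$$\Theta\!\left(\lambda\cdot\min\Big\{k,\ 1+\frac{\ln(1/\varepsilon)}{\ln(K\varepsilon n)}\Big\}\right).$$

In particular, when εn is polylogarithmic in 1/ε, a fair net of size O(λ) can need polynomially many swaps per update, even with constantly many groups. Without fairness, 15 swaps suffice.

The range space of our lower bound is not geometric. Under the same assumptions, we maintain size O(λ) with O(1) swaps when only labels change. In fixed dimension, we maintain it with O(1) swaps for axis-parallel boxes and with O(log(1/ε)) swaps for halfspaces and balls.

## 1 Introduction

### 1.1 Motivation

An ε-net can stand in for a large table when a query only needs some tuple from a large range. Dehghankar, Sintos, and Asudeh [1] observed that such a summary also decides who is seen, and they introduced *fair* ε-nets, whose group proportions match the data. Their discrepancy-based construction, and the stratified sampling of Zhou, Zhao, Cai, and Zhang [2], attain essentially the classical bound O(λ) of [3]. That bound is optimal even without fairness [4].

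Both papers summarize a fixed table. Their motivating applications, however, run on data that change.

**Example 1 (Part 1).** As in [1], a map displays the restaurants of an ε-net, so that every busy viewport shows at least one. Restaurants open, close, and change owners. Recomputing the net after each event may replace every displayed restaurant. The events may also depend on the net, since being displayed affects business.

Without fairness, arrivals are easy to handle: display every newcomer, and rebuild after λ of them have arrived. Quotas rule this out.

**Example 1 (Part 2).** Suppose that the newcomers all belong to one small group. Its seats run out long before λ arrivals, so the map must choose among them. Later arrivals, from a still smaller group, may then cluster around the restaurants that were left out.

This leads to our question: *how large must a fair ε-net be if only K of its members may change per update?*

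### 1.2 Technical Contributions

Define

$$\lambda=\frac d\varepsilon\ln\frac1\varepsilon,\qquad g=1+\frac{\ln(1/\varepsilon)}{\ln(K\varepsilon n)},\qquad f=\min\{k,g\}.$$

Under the assumptions in the abstract, size 600λf is achievable (Theorem 9) and size λf/6000 is not (Theorem 13). Three consequences follow.

- With constant K, k ≥ ln(1/ε), and εn polylogarithmic in 1/ε, the optimal size is Θ((d/ε) log²(1/ε) / log log(1/ε)).
- Keeping the size below Cλ with k ≥ 6000C groups requires K ≥ ε^{−1/(6000C)}/(εn).
- The overhead is constant once εn ≥ ε^{−δ} for a fixed δ > 0.

| Setting | Net size | Swaps per update | Where |
|---|---|---|---|
| No fairness (k = 1) | O(λ) | 15 | Theorem 9 |
| k groups, VC dimension d ≥ 4 | **Θ(λf)** | any K ≥ 15 | Theorems 9, 13 |
| Label changes only | O(λ) | 14 | Theorem 14 |
| Axis-parallel boxes in ℝ^D | O(λ) | O(D) | Theorem 14 |
| Halfspaces or balls, fixed dimension | O(λ) | O(log(1/ε)) | Theorem 14 |

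*Table 1: Results, under the assumptions of §3. Swap counts are amortized and expected.*

The upper bounds rest on a resampling rule that repairs an unhit range without exceeding any quota. A potential function charges the adversary a constant per change, however many bits it takes to describe that change. The lower bound assembles a heavy range from short unhit pieces in groups of rapidly decreasing size, while keeping the VC dimension at most d. We bound swaps only and make no claims about running time.

### 1.3 Paper Organization

Sections 2 and 3 fix the model and the known tools. Section 4 gives the algorithms, and Section 5 the matching lower bound. Section 6 treats label changes and geometric ranges. Section 7 reviews related work.

## 2 Preliminaries

### 2.1 Notations

*Range spaces.* The range space (U, 𝓡) is known to the algorithm and has VC dimension at most d. A dataset X consists of n *records*, each with a location in U. Records may share a location. For a set Y of records, the *trace* R∩Y is the set of records of Y located in R. A range is *heavy* if |R∩X| ≥ εn.

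*Demographic groups.* Each record has one of at most k colors. We write Y_c for the records of color c in Y, and τ_c = |X_c|/n for the current share of c.

### 2.2 Definitions

**Definition 1 (Fair ε-net).** A set N ⊆ X of size m is a *fair ε-net* if it hits every heavy range and ⌊q_c⌋ ≤ |N_c| ≤ ⌈q_c⌉ for every color c. Here q_c = mτ_c is the *quota* of c.

When the quotas are integers, this is the demographic parity of [1].

**Definition 2 (Update).** An *update* removes one record and adds a new one, with any location and color. It is a *label change* if the location stays the same. A *swap* is the entry of a record into N.

### 2.3 Problem

The algorithm must output a fair ε-net of size m after every update, with probability one. The adversary chooses each update after seeing the entire past, including all coin flips. The algorithm has *recourse K* if the expected number of swaps in the first T updates is at most KT + A, where A does not depend on T. In Section 4, A = O(m).

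## 3 Background

We use three standard facts.

**Theorem 1 (Sauer–Shelah [5]).** The ranges have at most (ν+1)^d traces on ν records.

**Theorem 2 (ε-samples [6]).** There is an absolute constant c₀ with the following property. Let η ≤ 1/2, and draw y ≥ c₀(d/η²) ln(d/η) uniform samples from X with replacement. With probability at least 3/4, the fraction of samples in every range R is within η of |R∩X|/n.

**Theorem 3 (Order types [7]).** For fixed D, the number of order types of ν labeled points in ℝ^D, degenerate ones included, is ν^{O(ν)}.

**Assumptions.** Throughout, ε is small enough in terms of d, εn ≥ ln⁴(1/ε), and K ≥ 15. As in [1], no group is too small to deserve a seat: **λτ_c ≥ 1 for every group at all times**. These assumptions give g = o(ln(1/ε)) and λg = o(n) as ε → 0.

## 4 Maintaining Fair ε-nets

### 4.1 Padding

We first reduce fairness to upper quotas, by a dynamic version of the padding step in [1]. Call S ⊆ X a *core* if it hits every heavy range and |S_c| ≤ q_c for every c.

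**Lemma 4.** Let m ≤ n. Given a maintained core S, one can maintain a fair ε-net N ⊇ S of size m. It makes at most one swap per record entering S, plus two per update.

*Proof.* Keep integers a_c ∈ {⌊q_c⌋, ⌈q_c⌉} with sum m. An update either preserves all quotas, or lowers one and raises another by m/n ≤ 1. So at most one a_c becomes too large and at most one becomes too small, each by one. Correct them. If only one needed correction, restore the sum by adjusting another within its allowed values. This is possible because Σ⌊q_c⌋ ≤ m ≤ Σ⌈q_c⌉. In total, at most one a_c increases.

Now delete the removed record from N and add S∖N. Bring each |N_c| to a_c by discarding records outside S or by adding arbitrary records. This is possible because |S_c| ≤ a_c ≤ |X_c|. At most two arbitrary records are added: one for the removed record and one for the increased a_c. ∎

### 4.2 A Resampling Algorithm

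Let t = 36ελ = 36d ln(1/ε). Our building block is a *pool*. It stores a changing set Y of records and has a threshold θ ≥ t. Its *targets* are the traces of 𝓡 on Y, unless we specify others.

**Algorithm.** Put b = ⌊θ/t⌋, so that 1/b ≤ 2t/θ. Partition each Y_c into *urns* of b records, except for at most one smaller urn. A *draw* from an urn returns each of its records with probability 1/b, and otherwise returns the symbol ⊥, which lies in no target. Each urn Q holds a *pick* x_Q, initially an independent draw. Let P be the set of picks other than ⊥.

A *refill* changes the contents of one urn and replaces its pick by a fresh draw. Creating or deleting an urn counts as a refill. Adding a record takes one refill. Removing a record takes at most two, since we fill the gap from the last urn of that color.

After initialization, and after the refills of each update, the pool runs the following loop.

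> While some target R has |R∩Y| ≥ θ and R∩P = ∅, *repair* R: every urn makes a fresh draw, and adopts it as its pick if the draw lies in R.

**Correctness and recourse analysis.** When the loop ends, P hits every target with at least θ records, and

$$|P_c|\le |Y_c|/b+1. \tag{1}$$

For θ = εn/F we have

$$1/b\le 72F\lambda/n. \tag{2}$$

To bound the cost, give every record a *name* from a fixed set when it enters the pool. A family 𝓕 of sets of names *explains* a repair if the repaired target consists exactly of the current records whose names lie in some one member of 𝓕.

**Lemma 5.** Let 𝓕₁, …, 𝓕_J be fixed when the pool is created on Y₀, each with at most e^{t/4}/2 members. Suppose that in every run some single 𝓕_j explains all repairs. Let r be the number of refills, which are chosen adaptively, and suppose that r is bounded. Then all loops end almost surely, and the expected number of records entering P is at most

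$$|Y_0|/b+3+4\,\mathbb E[r]+4\ln J.$$

*Proof.* The initial draws contribute |Y₀|/b in expectation, and each refill contributes at most one. Give a repair of R the *weight* γ = |R∩Y|/b, so that γ ≥ t. Conditioned on the past, the repair installs γ picks in expectation. It therefore suffices to show that the total weight Γ satisfies

$$\mathbb E[\Gamma]\le 3+3\,\mathbb E[r]+4\ln J.$$

*The potential.* Fix 𝓕 = 𝓕_j, and identify its members with the corresponding sets of records. Consider an urn Q with draw distribution μ. For each finite sequence σ of members of 𝓕, we define a function w_Q^σ on Q∪{⊥}. For the empty sequence it is identically 1. For σ preceded by R, put π = μ(R) and

$$w_Q^{R\sigma}(x)=\begin{cases}1/2,& x\in R,\\[3pt] e^{\pi/2}\Big[(1-\pi)\,w_Q^\sigma(x)+\sum_{y\in R}\mu(y)\,w_Q^\sigma(y)\Big],& x\notin R.\end{cases}$$

The bracket is the expected value of w_Q^σ at the pick after a repair of R, given that the pick was x. We claim that

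$$w_Q^\sigma\ge \tfrac12\qquad\text{and}\qquad \mathbb E_\mu[w_Q^\sigma]\le1. \tag{3}$$

Both follow by induction on the length of σ. The first holds because the bracket is an average. For the second,

$$\mathbb E_\mu[w_Q^{R\sigma}]=\frac\pi2+e^{\pi/2}(1-\pi)\,\mathbb E_\mu[w_Q^\sigma]\le1,$$

because e^{π/2} ≤ (1−π/2)^{−1} and 1−π ≤ (1−π/2)². For an empty urn, all these functions equal 1. Now define

$$\Psi=\sum_\sigma e^{-t|\sigma|/4}\prod_Q w_Q^\sigma(x_Q).$$

The bound on |𝓕| gives Σ_σ e^{−t|σ|/4} ≤ 2. Every pick has μ(x_Q) ≥ 1/b, so (3) bounds each factor by b, and Ψ is finite. The empty sequence gives Ψ ≥ 1. Initially E[Ψ] ≤ 2, by independence and (3).

*Refills.* In each term of Ψ, a refill replaces a factor that is at least 1/2 by a fresh factor of mean at most 1. Hence the new potential Ψ′ has conditional expectation at most 2Ψ, whatever new contents the adversary chose.

*Repairs.* Consider a repair of R ∈ 𝓕 with weight γ. No pick lies in R, the urns draw independently, and their values of π sum to γ. Writing x′_Q for the new picks, we get

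$$\mathbb E\Big[\prod_Q w_Q^\sigma(x'_Q)\Big]=e^{-\gamma/2}\prod_Q w_Q^{R\sigma}(x_Q).$$

The sequences Rσ are among those summed in Ψ. Thus

$$\mathbb E[\Psi']\le e^{t/4}e^{-\gamma/2}\,\Psi\le e^{-\gamma/4}\,\Psi.$$

*Conclusion.* Let Γ_i and r_i be the total weight and the number of refills after i steps. We have shown that Ψ·e^{Γ_i/4}·2^{−r_i} is a nonnegative supermartingale, provided we freeze it before the first repair that 𝓕_j does not explain. Its initial mean is at most 2.

In every run, one of these J processes is never frozen. Since Ψ ≥ 1, it follows that E[e^{Γ_i/4}2^{−r_i}] ≤ 2J. Jensen's inequality gives

$$\mathbb E[\Gamma_i]\le 4\ln2\,(1+\mathbb E[r])+4\ln J.$$

Let i → ∞ and use 4 ln 2 < 3. In particular, there are almost surely finitely many repairs. ∎

By Theorem 1, there are at most e^{t/4}/2 = ε^{−9d}/2 traces on any 2ε^{−8} records. Call a pool *decremental* if it is created on at most ε^{−8} records and afterwards only loses records. For such a pool, we let the records be their own names and take J = 1. Its expected cost is then at most

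$$|Y_0|/b+3,\quad\text{plus 8 per removal.} \tag{4}$$

For a pool created during a run, we apply (4) conditionally on the history up to its creation.

### 4.3 Large Datasets

When n is large, the algorithm can ignore arrivals for a long time.

**Algorithm.** Work in epochs of E = ⌈300λ⌉ updates. Put y = ⌈ε^{−3}⌉ and η = 1/(4λ). At the start of an epoch, choose a set Y of y records that estimates the share of every range and every group within η. Run a decremental pool on Y with θ = εy/4, and let S = P.

**Lemma 6.** If n > ε^{−8} and 600λ ≤ m ≤ n, this gives a fair ε-net with recourse 11.

*Proof.* To see that Y exists, apply Theorem 2 to 𝓡 and to the family of groups, which has VC dimension at most one. The probability of a repeated sample is at most y²/n < 1/2.

A currently heavy range had at least εn − E ≥ 3εn/4 records at the start of the epoch. It therefore had at least (3ε/4 − η)y ≥ εy/2 records in Y. At least εy/2 − E ≥ θ of them remain, so the range is hit.

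Next, 1/b ≤ 288λ/y, and |Y_c|/y ≤ τ_c + E/n + η ≤ 2τ_c. By (1), |S_c| ≤ 576λτ_c + 1 ≤ q_c. So S is a core.

Creating the pool costs at most 288λ + 3 ≤ E per epoch. With (4) and Lemma 4, the recourse is at most 1 + 8 + 2. ∎

### 4.4 Few Groups

**Algorithm.** Keep one decremental pool per color, created on X_c with θ = εn/k. A newly arrived record *waits* outside the pools. Whenever more than q_c/2 records of color c are waiting, rebuild that color's pool on the current X_c. Let S consist of all picks and all waiting records.

**Lemma 7.** If n ≤ ε^{−8}, k ≤ g, and 600λk ≤ m ≤ n, this gives a fair ε-net with recourse 15.

*Proof.* The assumptions of §3 give θ ≥ t. A heavy range contains at least εn/k records of one color. Either one of them is waiting, or that color's pool hits the range. By (1) and (2),

$$|S_c|\le 72k\lambda\tau_c+1+q_c/2\le q_c.$$

A rebuild costs at most 72kλτ_c + 3 ≤ q_c/2 + 3. This is at most four times the number of records that stop waiting, and each record stops waiting at most once. So an update pays 1 for the arrival, 4 for rebuilding, 8 for the removal, and 2 for padding. ∎

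### 4.5 Many Groups

With many groups, we partition the records by age instead, using the logarithmic method of Bentley and Saxe [8].

**Algorithm.** Put B = ⌈(Kεn)^{1/4}⌉ and L = ⌈4g⌉ ≤ 5g. Then B^L ≥ (Kεn)^g = Kn ≥ n. Partition X into levels D₁, …, D_L, with D_L = X initially. Each level has a decremental pool with θ = εn/L, and S is the union of their picks.

At update number T, delete the removed record from its level. Let i ≤ L be the largest index such that B^{i−1} divides T. Move the new record and all of D₁, …, D_{i−1} into D_i. Discard the pools of levels 1, …, i, and create a new pool on D_i.

**Lemma 8.** If n ≤ ε^{−8} and 600λg ≤ m ≤ n, this gives a fair ε-net with recourse K.

*Proof.* Again θ ≥ t. A heavy range has at least εn/L records in some level, so it is hit. By (1) and (2),

$$|S_c|\le 72L\lambda\tau_c+L\le 365\,g\lambda\tau_c\le q_c.$$

For i < L, level i contains only records that arrived since the last multiple of B^i. Hence |D_i| ≤ B^i, and this also holds for i = L. Level i is rebuilt at most T/B^{i−1} times in T updates. By (4) and Lemma 4, the recourse is at most LB/b + 3 + 8 + 2. Finally, by (2) and (εn)^{3/4} ≥ ln³(1/ε),

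$$\frac{LB}{b}\le\frac{72L^2B\lambda}{n}\le 3600\,d\,K^{1/4}\Big(\frac{g}{\ln(1/\varepsilon)}\Big)^2\le K^{1/4}.$$

Since K ≥ 15, we have K^{1/4} + 13 ≤ K. ∎

Lemmas 6–8 cover all cases.

**Theorem 9.** Under the assumptions of §3, let 600λf ≤ m ≤ n. In every range space of VC dimension at most d, a fair ε-net of size m can be maintained with recourse K against an adaptive adversary.

## 5 A Matching Lower Bound

In this section d ≥ 4. The adversary never changes the size of a group, and it only needs to see the net.

### 5.1 The Range Space

We start from a random hypergraph of the kind used for static lower bounds in [4].

**Lemma 10.** Let W be large in terms of d, and let 1 ≤ s ≤ (d/25) ln W. There is a family of s-subsets of [W], called *edges*, such that:

1. distinct edges share at most d−2 points;
2. every set of at least W/4 points contains an edge.

*Proof.* Choose W·8^s independent uniform s-sets. A fixed set of at least W/4 points contains each of them with probability at least 8^{−s}. So property 2 fails with probability at most 2^W e^{−W}.

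Two of the chosen sets share d−1 points with probability at most (s²/W)^{d−1}. Since 64^s ≤ W^{d/6}, property 1 fails with probability at most s^{2d}W^{3−5d/6} ≤ s^{2d}W^{−1/3}. Both failure probabilities tend to zero. ∎

**Parameters.** Set

$$s=\Big\lfloor\frac d{50}\ln\frac1\varepsilon\Big\rfloor,\quad B=\lceil32K\varepsilon n\rceil,\quad h=\min\Big\{k,\ 1+\Big\lfloor\frac{\ln(1/\varepsilon)}{2\ln(2B)}\Big\rfloor\Big\},\quad u=\Big\lceil\frac{\varepsilon n}{hs}\Big\rceil,$$

$$W_1=\Big\lfloor\frac n{2u}\Big\rfloor,\qquad W_{i+1}=\Big\lfloor\frac{W_i}B\Big\rfloor,\qquad r_i=\Big\lceil\frac{W_i}{2s}\Big\rceil.$$

Since hs ≤ εn, we have

$$\varepsilon n\le hsu\le 2\varepsilon n. \tag{5}$$

It follows that W₁ ≥ hs/(5ε) ≥ 1/ε. For i ≤ h, induction gives W_i ≥ W₁/(2B)^{i−1} ≥ ε^{−1/2}. Thus Lemma 10 applies to every W_i with this value of s. Also uΣ_iW_i ≤ n, and r_{i+1} ≤ W_{i+1}/s ≤ r_i/2 for i < h.

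Because 2B ≤ (Kεn)², we have h ≥ f/5. Together with s ≥ (d/60) ln(1/ε), this yields

$$W_1/4\ge\lambda f/6000. \tag{6}$$

**Construction.** We build a finite rooted tree whose root has depth 1. A node v of depth i owns a private set U_v of W_i points, which carries the edges of Lemma 10. The node also has a family of *chains*, defined as follows.

- The chains of the root are its edges.
- A node v of depth i < h has one child v(𝒯) for every family 𝒯 of r_i pairwise disjoint chains of v.
- The chains of v(𝒯) are the sets T∪H, where T ∈ 𝒯 and H is an edge of v(𝒯).

The ranges are the chains of the nodes of depth h. The universe consists of all the sets U_v and one further point z, which lies in no range.

**Lemma 11.** This range space has VC dimension at most d.

*Proof.* Let A be shattered. A range meets each U_v in an edge or not at all. If A had d points in one U_v, then two distinct edges would share d−1 of them. So |A∩U_v| ≤ d−1 for every v.

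Since A lies in a range, the nodes it meets lie on one path from the root. Suppose that it meets at least two. Let v′ be the deepest and v the next deepest, and choose p′ ∈ A∩U_{v′} and p ∈ A∩U_v. Let v(𝒯) be the child of v on the path to v′.

Every range containing p′ restricts, on v and its ancestors, to a member of 𝒯. If the range also contains p, that member is determined, because the members of 𝒯 are disjoint. Hence all ranges containing p and p′ agree on A∖U_{v′}. As A is shattered, A∖U_{v′} = {p}. Therefore |A| ≤ d. ∎

### 5.2 The Adversary

There are h ≤ k colors. Color 1 has u records at each point of the root. For 2 ≤ i ≤ h, color i has uW_i records, initially at z. All remaining records have color 1 and stay at z. Every group has at least uε^{−1/2} ≥ εn ≥ n/λ records, as §3 requires.

To *move color i to v*, for a node v of depth i, means to replace all records of color i so that u of them lie at each point of U_v. This takes uW_i updates.

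Suppose that an algorithm maintains a fair ε-net N of size m ≤ W₁/4. Then

$$|N_i|\le W_i/4\qquad\text{for every color } i. \tag{7}$$

For i = 1 this follows from the bound on m. For i ≥ 2, fairness gives |N_i| ≤ ⌈muW_i/n⌉ ≤ ⌈W_i/8⌉.

Call a set of points *free* if no record of N is located in it. By (7), at least 3W_i/4 points of a node of depth i are free. Applying Lemma 10 repeatedly, we can always find r_i pairwise disjoint free edges there.

**Algorithm.** The adversary runs the following procedure at the root. Whenever it is called at a node v of depth i, colors 1, …, i occupy the path from the root to v. For a node v other than the root, 𝒯_v denotes the family that defines v.

> **Attack(v).** While v is the root, or at least half of the members of 𝒯_v are free, do the following.
> 1. Choose r_i disjoint free edges of v. If v is not the root, join each to a different free member of 𝒯_v. This gives a family 𝒯 of r_i disjoint free chains of v.
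> 2. Move color i+1 to v(𝒯), and call Attack(v(𝒯)).

Step 1 is possible because r_i ≤ r_{i−1}/2. At depth h, it would produce a free range with hsu ≥ εn records. So against a correct algorithm, the loop is never entered at depth h. If h = 1, this is already a contradiction. Otherwise the loop at the root never ends, and the adversary generates infinitely many updates.

**Lemma 12.** In every run, the first T updates cause at least 4K(T−n) swaps.

*Proof.* Call one execution of step 2, including its recursive call, a *phase*. A phase started at depth i *owns* the uW_{i+1} updates of its move.

When the phase starts, all r_i members of 𝒯 are free. When it ends, more than half of them are not. These members are disjoint, so the number of swaps during the phase exceeds

$$\frac{r_i}2\ge\frac{W_i}{4s}\ge\frac{B}{4su}\cdot uW_{i+1}.$$

Each swap occurs during at most h phases, one per depth. At any time, the unfinished phases own at most uΣ_iW_i ≤ n updates. By (5), the total number of swaps is therefore at least

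$$\frac{B}{4hsu}\,(T-n)\ge\frac{B}{8\varepsilon n}\,(T-n)\ge4K(T-n).\qquad∎$$

Lemmas 11 and 12, together with (6), prove the lower bound.

**Theorem 13.** Under the assumptions of §3, let d ≥ 4. There is a finite range space of VC dimension at most d in which no algorithm, deterministic or randomized, maintains a fair ε-net of size at most λf/6000 with recourse K against an adaptive adversary.

## 6 Label Changes and Geometric Ranges

The adversary of §5 conveys a great deal of information through the locations of its new records. The term ln J in Lemma 5 shows that size O(λ) is maintainable when this information is limited.

For n > ε^{−8}, Lemma 6 already applies, so assume n ≤ ε^{−8}. In each case below we run one pool on all of X, with θ ≥ εn/2, and set S = P. By (1) and (2), |S_c| ≤ 145λτ_c ≤ q_c whenever m ≥ 600λ. An update takes at most three refills.

**Label changes.** Take θ = εn and name each record by its location. The set of occupied locations never changes, so the traces on it explain every repair, and J = 1. Lemmas 4 and 5 give recourse 4·3 + 2 = 14.

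**Halfspaces and balls.** For halfspaces in ℝ^D, let d = D+1 and θ = εn. Restart the pool every n updates. Name the 2n records of an epoch by their order of appearance.

The family of traces on these records explains all repairs of the epoch. After we add D+1 fixed affinely independent points, this family is determined by the order type. By Theorem 3, it is one of J = n^{O(n)} families, each small enough for Lemma 5. An epoch therefore costs O(n log n) swaps, which is O(log(1/ε)) per update.

Balls in ℝ^D lift to halfspaces in ℝ^{D+1}, so the same bound holds for them with d = D+2.

**Boxes.** For axis-parallel boxes in ℝ^D, let d = 2D and β = ⌊εn/(8D)⌋. Again restart the pool every n updates.

In each coordinate, order the records, breaking ties by arrival time. At the start of an epoch, cut each order into ⌈n/β⌉ consecutive *buckets* of at most β records. A new record joins the bucket of its predecessor, or of its successor if it has no predecessor. A bucket that reaches 2β records is replaced by two new buckets of β records each.

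Each split follows at least β arrivals into that bucket. So each coordinate has at most n/β splits, and it uses at most ν = O(D/ε) buckets during the epoch. Number the buckets of each coordinate in order of creation.

Name a record by its D bucket numbers. At a split, remove the 2β affected records from the pool and add them back under their new names. The epoch then has at most (3+6D)n refills.

The targets are the products of runs of consecutive buckets, and θ = εn/2. Take a heavy box, and discard its records in the two end buckets of each coordinate. This loses at most 2D·2β ≤ εn/2 records, and the remaining records form a target. So every heavy box is hit.

In each coordinate, all buckets of the epoch fit into one linear order that agrees with the bucket list at all times. To obtain it, insert the two halves of each split bucket immediately after that bucket. For these D orders, the products of intervals explain every repair. Such a family has at most ν^{2D} ≤ e^{t/4}/2 members. The number of choices of orders is J ≤ (ν!)^D, and ln J ≤ Dν ln ν ≤ n. By Lemmas 4 and 5, an epoch costs O(Dn) swaps.

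**Theorem 14.** Under the assumptions of §3, let 600λ ≤ m ≤ n. For any number of groups, a fair ε-net of size m can be maintained against an adaptive adversary with the following recourse:

1. 14 in any range space of VC dimension at most d, if all updates are label changes;
2. O(D) for axis-parallel boxes in ℝ^D, where d = 2D;
3. O(log(1/ε)) for halfspaces (d = D+1) and balls (d = D+2) in fixed dimension D.

## 7 Related Work and Applications

Fair ε-nets were introduced in [1]. The stratified sampler of [2] removes the log k overhead of the sampling algorithm in [1], and our urns are a finer stratification of the same kind. Both papers are static. To our knowledge, the recourse of fair ε-nets has not been studied before. Kehne, Schmidt-Kraepelin, and Sornat [9] study low-recourse proportional committees, with a different notion of representation and an oblivious adversary.

Our repair step descends from the resampling algorithm of Moser and Tardos [10] and its partial variant [11]. Mustafa [12] builds static nets by sampling from unhit ranges.

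For adaptive adversaries, Bhattacharya, Saranurak, and Sukprasert [13] obtain polylogarithmic recourse for an assignment problem by proactive resampling, which Haeupler and Paramonov [14] develop further. The closest technique to ours is the dynamic Lovász Local Lemma of Haeupler, Mitrović, Ramachandran, Sheu, and Tarjan [15]. It bounds the number of resamplings in terms of the number of bits needed to describe the updates. Our term ln J uses the same idea. The new ingredient in Lemma 5 is the lower bound in (3), which makes a refill cost a constant regardless of its description length.

Ben-Eliezer and Yogev [16] show that bounded VC dimension does not protect random sampling from adaptive arrivals. Theorem 13 exhibits a cost of adaptivity for every fair algorithm, including those that store all the data.

### 7.1 Applications

The applications in [1] include range queries, nearest-neighbor search, and rank-regret representatives. Their ranges are boxes, balls, and halfspaces, so Theorem 14 covers all three. In the latter two, εn is the number of neighbors or the rank threshold, and it can be very small compared with 1/ε. In that regime, Theorem 13 shows that bounded VC dimension alone cannot yield the guarantees of Theorem 14.

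## 8 Conclusion

Under the assumptions of §3, and for d ≥ 4, we determined up to a constant factor the worst-case size of a fair ε-net that can be maintained with K swaps per update. Fairness costs a factor of min{k, 1 + ln(1/ε)/ln(Kεn)}, although it costs only a constant factor on static data. We leave open whether constant recourse suffices at size O(λ) for halfspaces and balls, and whether our amortized bounds can be made to hold for every single update.
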